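# Optimal accuracy of collective learning in finite populations of adaptive agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kinetic theory of collective learning of Jung *et al.* (arXiv:2607.02171), the stationary policy variance decreases as the inverse square root of the teaching rate. We determine how far the error can really be reduced in a minimal version of their model. There are $N$ well-mixed Brownian agents, each with a scalar policy that mutates diffusively, is observed only through white noise, and can be copied at pairwise meetings occurring at rate $\nu$ per agent. In natural units and up to universal constant factors, the smallest long-time mean squared error is
$$\frac1\nu+\frac1{\sqrt N}+\min\Big(1,\frac{\ln N}{\nu}\Big).$$
The lower bound allows arbitrary memories and arbitrary exchange of information at meetings. The original teaching rule, in which the student overwrites its policy and memory, attains it in the strong-selection limit. For this the agents use a purpose-built memory and reward, a common clock, random numbers, and pauses in teaching. Hence, for large $\nu$, about $\nu^2$ agents can be more accurate than any infinite well-mixed population, by a factor of order $\nu/\ln\nu$. The construction selects between families of related agents, and so uses the correlations that kinetic theory neglects.

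## I. Introduction

A group can improve its behavior without a central controller if its members copy those who perform better. This principle is used for social learning in robot swarms [1,2]. Jung, Ozawa and Bertin described it by a kinetic theory [3], which was developed into a general framework in Ref. [4] and applied to moving targets in Ref. [5]. The theory gives a stationary policy variance
$$\sigma_\infty^2=\sqrt{2\mathcal D/\lambda_0},\tag{1}$$
where $\mathcal D$ is the mutation rate and $\lambda_0$ is proportional to the teaching rate. The product of this variance and the learning time is $1/\lambda_0$. Reference [3] asks how general this uncertainty relation is.

Equation (1) is derived for weak selection, separated time scales and uncorrelated agents. Simulations in Ref. [4] show that fast teaching can be harmful. They leave open whether a better memory or reward would remove the difficulty, and whether correlations help or hurt.

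Several earlier results bear on these questions. Selection in infinite populations is closely related to Kalman filtering [6,7], which suggests that measurement noise limits the variance. Cramér–Rao bounds limit the navigation of a single active agent [8]. Populations can average out evaluation noise in evolution strategies [9], while very strong selection on noisy phenotypes can slow adaptation [10]. Finite optimal group sizes occur in models of a single collective decision [11]. These works do not optimize over all learning rules at a given population size and communication rate.

In this paper we carry out that optimization, up to constant factors, for Brownian agents. The main difficulty is the construction. Under the teaching rule of Ref. [4], two memories are never combined, so an agent only ever knows the measurements made along its own line of ancestors. We show that the population can nevertheless use the measurements of all its members. The construction borrows two ideas. Selection on family means comes from animal breeding [12]. Amplification of a small bias at an unstable fixed point comes from Boolean complexity and population protocols [13,14], and threshold effects under pure copying were studied in Ref. [15].

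Section II defines the model and states the result, and Sec. III proves the lower bounds. Section IV builds collective operations out of teaching events, and Sec. V assembles them into an optimal protocol. Consequences and limitations are discussed in Sec. VI.

## II. Agent-based model and main result

### A. Physical dynamics and units

We use the first application of Ref. [4] in the limit of zero persistence time. Agent $i$ has position $r_i$ and policy $b_i$, its mobility. Between meetings,
$$dr_i=b_iF\,dt+\sqrt{2D}\,dW_i,\qquad db_i=\sqrt{2\mathcal D}\,d\widetilde W_i,$$
with independent Wiener processes and a force $F>0$. The target velocity $V_\odot$ corresponds to the policy $b_\odot=V_\odot/F$.

One trajectory supplies Fisher information about the policy at rate $I=F^2/2D$. We measure squared policy differences in units of $\sqrt{2\mathcal D/I}$ and time in units of $1/\sqrt{2\mathcal DI}$. Let $x_i$ be the rescaled value of $b_i-b_\odot$, and let the *record* $Y_i$ be the rescaled value of $r_i-V_\odot t$. Then
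$$dx_i=d\widetilde W_i,\qquad dY_i=x_i\,dt+dW_i.\tag{2}$$

The population is well mixed: each pair meets at the times of an independent Poisson process of rate $\nu/N$. In physical units the meeting rate is $\Lambda=\nu\sqrt{2\mathcal DI}$, which plays the role of $\lambda_T\rho A_c$ in Ref. [4].

### B. Memory and policy dynamics

Between meetings, an agent updates its memory from a common clock, the increments of its own record and private random numbers. As in Ref. [4], policies affect memories only through the observed motion, and they change only by mutation and copying. The rules may depend on $N$ and $\nu$. Initial policies are arbitrary fixed numbers. We compare two classes of rules.

In a **general protocol**, two agents that meet may exchange their entire memories. From these memories and a random number, they decide whether one of them copies the other's policy, and which one.

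In an **imitation protocol**, teaching is switched on and off at predetermined times. While it is off, meetings have no effect. While it is on, meetings follow the rule of Ref. [4]. Each agent computes a reward $\mathcal R$ from its own memory, and $i$ teaches $j$ with probability
$$p_T=\tfrac12\big(1+\tanh[\alpha_T(\mathcal R_i-\mathcal R_j)]\big).$$
Otherwise $j$ teaches $i$. The student's policy and memory are replaced by the teacher's. We allow $\alpha_T=\infty$ and use this value in the constructions: the higher reward teaches, and ties are settled by a fair coin.

Every imitation protocol is a general protocol. Write $\langle\cdot\rangle_S$ for the average over a set $S$ of agents, and $\langle\cdot\rangle$ for the population average. The error of a protocol is
$$\mathcal E(t)=\mathbb E\langle x(t)^2\rangle,\qquad \mathcal E=\limsup_{t\to\infty}\frac1t\int_0^t\mathcal E(t')\,dt'.$$
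It includes both the diversity and the deviation of the mean policy from the target.

### C. The optimal error

**Theorem.** *Let $N\ge2$, $\nu>0$, and*
$$\Psi=\frac1\nu+\frac1{\sqrt N}+\min\Big(1,\frac{\ln N}\nu\Big).$$

*(i) For every $\delta>0$, every general protocol satisfies*
$$\mathcal E\ge\frac1\nu,\qquad \mathcal E\ge\frac1{\sqrt N},\qquad \mathcal E\ge\Big(1-\frac{(e^{\nu\delta}-1)^2}{2N}\Big)\tanh\delta.\tag{3}$$
*In particular, $\mathcal E\ge\Psi/7$.*

*(ii) There is an imitation protocol with $\mathcal E\le C\Psi$ for all initial policies, where $C$ is a universal constant.*

There are thus four regimes. In physical units they are as follows.

| Meeting rate | Order of the optimal error |
|---|---|
| $\nu\lesssim1$ | $\mathcal D/\Lambda$ |
| $1\lesssim\nu\lesssim\ln N$ | $\sqrt{\mathcal D/I}$ |
| $\ln N\lesssim\nu\lesssim\sqrt N\ln N$ | $\mathcal D\ln N/\Lambda$ |
| $\nu\gtrsim\sqrt N\ln N$ | $\sqrt{\mathcal D/(NI)}$ |

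Below, $C$ denotes universal constants that may change from line to line, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

## III. Lower bounds for general protocols

We use the Kalman–Bucy theorem [16] in the following form. Suppose that a vector $x$ obeys Eq. (2) and is initially Gaussian, possibly degenerate. Then its conditional law given the records is Gaussian, and its conditional covariance solves
$$\dot\Sigma=\mathbb 1-\Sigma^2.\tag{4}$$

### A. Mutations since the last meeting

Given the meeting times, the mutation of agent $i$ since its last meeting is centered and independent of its policy at that meeting. Hence $\mathbb E\,x_i(t)^2$ is at least the mean time since the last meeting, counted from time zero if there was none. This mean is at least $(1-e^{-\nu t})/\nu$, which proves the first bound in Eq. (3).

### B. Information collected by the population

Condition on all meeting times, all random numbers and all records up to time $t$. These determine every copying decision so far. By induction over meetings, $x(t)$ is conditionally Gaussian. Its covariance obeys Eq. (4) between meetings. At a copying event, the student's row and column are replaced by the teacher's.

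Put $m=\min_i\Sigma_{ii}$ and $v=N^{-1}\operatorname{tr}\Sigma$. Then $m\le v\le t$, and $m$ cannot decrease at a meeting. Between meetings, the inequality $\Sigma_{ij}^2\le\Sigma_{ii}\Sigma_{jj}$ gives $\dot\Sigma_{ii}\ge1-Nv\Sigma_{ii}$. Therefore
$$\dot m\ge1-Nvm$$
almost everywhere. Since $v\le1$ up to time $1$, it follows that $m(1)\ge1/(2N)$. Moreover,
$$\frac{d}{dt}\ln m\ge\frac1v-Nv\ge2\sqrt N-2Nv.$$
Integration gives
$$\int_1^t v\,dt'\ge\frac{t-1}{\sqrt N}-\frac{\ln(2Nt)}{2N}.$$
As $\mathcal E(t)\ge\mathbb E\,v(t)$, the second bound follows.

### C. Information that reaches one agent

We use the backward interaction graph familiar from proofs of propagation of chaos [17]. Fix an agent $i$ and a time $t\ge\delta$. Start from the set $\{i\}$ and go backward to time $t-\delta$. Whenever a member of the set meets a non-member, add the non-member. Call a meeting of two members a *loop*.

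The size $k$ of the set grows by one at rate at most $\nu k$. After a backward time $r$, it is therefore stochastically smaller than a geometric variable of mean $e^{\nu r}$, and $\mathbb E\binom k2\le e^{\nu r}(e^{\nu r}-1)$. Hence
$$\mathbb P(\text{a loop occurs})\le\frac\nu N\int_0^\delta e^{\nu r}(e^{\nu r}-1)\,dr=\frac{(e^{\nu\delta}-1)^2}{2N}.\tag{5}$$

Condition on a meeting history without loops, on all random numbers, and on the full state at time $t-\delta$. Read forward, the history is a knockout tournament. Members meet only members, one of the two leaves the set at each meeting, and $i$ alone remains at time $t$.

Reveal each agent's record for as long as it is a member. The revealed data determine the members' memories and decisions. We claim that, given these data, the current members' policies are independent Gaussians of variance $\tanh r$ at time $t-\delta+r$.

This holds at $r=0$, and Eq. (4) preserves it between meetings. At a meeting, the revealed data determine which of the two policies stays in the set, and the other is dropped. This also preserves the claim.

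The conditional variance of $x_i(t)$ is thus $\tanh\delta$. With Eq. (5), this proves the third bound. The choice $\delta=\ln N/(2\nu)$ gives
$$\mathcal E\ge\tfrac12\tanh\frac{\ln N}{2\nu}\ge\tfrac15\min\Big(1,\frac{\ln N}\nu\Big).$$
Together the three bounds give $\Psi\le7\mathcal E$, which proves part (i).

## IV. Collective operations built from teaching events

### A. Rounds and elections

In a *round of length $h$*, each agent first writes a reward into its memory. Teaching is then on for a time $h/\nu$, during which rewards are copied but not recomputed. Within this section we measure time in units of $1/\nu$.

If $j$ agents have a higher reward than all others, their number increases by one after an exponential time of mean
$$\frac{N}{j(N-j)}=\frac1j+\frac1{N-j}.\tag{6}$$

An *election* is a round of length $100\ln N$ with independent uniform rewards. Its *winner*, the agent with the highest draw, is uniformly distributed. We call the election *complete* if a time-ordered chain of meetings leads from every agent to every other. This event depends only on the meetings in that round. After a complete election, all policies and memories descend from the winner.

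Let $T$ be the time needed to reach everyone from one given agent. Using Eq. (6) and $(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$, we get
$$\mathbb E\,e^{T/4}\le\exp\sum_{j<N}\frac1j\le eN.$$
Markov's inequality and a union bound then give
$$\mathbb P(\text{an election is incomplete})\le eN^{-23}.\tag{7}$$

Short rounds are almost deterministic.

**Lemma 1.** *Consider a round of length $h\le2$ with at most four types of agents, where the type is copied with the memory and determines the reward. Up to errors of $L^2$ norm at most $CN^{-1/2}$, the type fractions change as follows. For each threshold, the odds $P/(1-P)$ of the fraction $P$ with reward above the threshold are multiplied by $e^h$. Types with equal rewards keep their proportions.*

*Proof.* The fraction $p_a$ of type $a$ has drift $p_a\sum_b\operatorname{sign}(\mathcal R_a-\mathcal R_b)\,p_b$. Its jumps have size $1/N$ and total rate at most $N/2$, so its martingale part has variance at most $1/N$. The drift is Lipschitz, and Gronwall's inequality bounds the distance to the deterministic flow. In that flow $\dot P=P(1-P)$, and types with equal rewards have equal growth rates. ∎

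### B. Balancing and amplification

Give each agent a label $\mathsf A$ or $\mathsf B$, stored in its memory, and let $u$ be the fraction of $\mathsf A$. We now make $u=1/2$ either stable or unstable. Labels will change only by copying, so each label stays attached to its family of policies.

Each $\mathsf B$ agent tosses a fair coin and takes a temporary sublabel $\mathsf B_1$ or $\mathsf B_2$. A round of length $\ln3$ is run with rewards ordered as $\mathsf A>\mathsf B_1>\mathsf B_2$. Lemma 1 applies the map $P\mapsto3P/(1+2P)$ to $P=u$ and $P=(1+u)/2$. The resulting proportions are
$$\mathsf A:\mathsf B_1:\mathsf B_2=6u(2+u):3(1-u):(1-u)(1+2u).$$
One of two rounds then completes a *step*.

- A **balancing step** ends with a round of length $\ln6$ and rewards $\mathsf B_2>\mathsf A=\mathsf B_1$. This gives $\mathsf A:\mathsf B=2u(2+u):(1-u)(3+4u)$.
- An **amplifying step** ends with a round of length $\ln(13/3)$ and rewards $\mathsf B_1>\mathsf A=\mathsf B_2$. This gives $\mathsf A:\mathsf B=3u(2+u):(1-u)(7+u)$.

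The corresponding maps $g_-$ and $g_+$ of the fraction $u$ satisfy
$$g_-(u)-\tfrac12=\big(u-\tfrac12\big)\Big(1-\frac{2u(1-u)}{3+5u-2u^2}\Big),\tag{8}$$
$$g_+(u)-\tfrac12=\big(u-\tfrac12\big)\Big(1+\frac{2u(1-u)}{7+2u^2}\Big).\tag{9}$$
The coin tosses add errors of order $N^{-1/2}$, and the flows of Lemma 1 are Lipschitz. Successive steps therefore obey
$$u_{j+1}=g_\pm(u_j)+\zeta_j,\qquad \mathbb E[\zeta_j^2\mid\text{past}]\le C/N.\tag{10}$$

Two families are created by *seeding*. Each agent independently becomes a *founder*, with label $\mathsf A$, with probability $1/N$. The others take label $\mathsf B$. A round of length $\ln N$ with $\mathsf A>\mathsf B$ follows.

**Lemma 2.** *For every $\epsilon\in(0,1/8]$ there are $K,L\ge1$ such that the following hold for all large enough $N$, with $n=\lceil L\ln N\rceil$.*

*(a) After seeding and $n$ balancing steps, with probability at least $1-\epsilon$, either there was no founder or $|u-\frac12|\le KN^{-1/2}$.*

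*(b) If $|u-\frac12|\ge KN^{-1/2}$ initially, then after $n$ amplifying steps a uniformly chosen agent carries the initial majority label with probability at least $1-\epsilon$.*

The proof is in Appendix A.

### C. Sampling after a noisy measurement

We must also control how measurements bias the choice of an individual within its family. For this purpose, agents reduce a measurement $w$ to a *noisy sign*. This is a random bit $\beta=\pm1$ with mean $\epsilon\operatorname{sign}w$.

**Lemma 3.** *Partition the agents into one or two fixed nonempty sets $S$. Let $y_i$ be fixed numbers, and let $\beta_i=\pm1$ be independent with $|\mathbb E\beta_i|\le\epsilon\le1/2$. Call the sets $S^\pm=\{i\in S:\beta_i=\pm1\}$ classes. Let $J$ be a random agent which, given the bits and its class, is uniform in that class. If $S(J)$ is the set of the partition containing $J$, then*
$$\mathbb E|y_J|^3\le8\sum_S\langle|y|^3\rangle_S,\qquad \big|\mathbb E[y_J-\langle y\rangle_{S(J)}]\big|\le6\sum_S\big(\epsilon+|S|^{-1/2}\big)\langle y^2\rangle_S^{1/2}.$$

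*Proof.* Set averages over empty classes to zero. Given $i\in S^\pm$, the size $|S^\pm|$ stochastically dominates $1+\mathrm{Bin}(|S|-1,1/4)$, whose inverse has mean at most $4/|S|$. For $f\ge0$ this gives
$$\mathbb E\langle f\rangle_{S^\pm}\le4\langle f\rangle_S.\tag{11}$$
Summing over classes proves the first claim.

For the second, put $\tilde y=y-\langle y\rangle_S$. We have the identity
$$\langle\tilde y\rangle_{S^\pm}=\pm\langle\beta\tilde y\rangle_S\mp\langle\beta\rangle_S\langle\tilde y\rangle_{S^\pm}.$$
With $\eta=\epsilon+|S|^{-1/2}$, independence gives $\|\langle\beta\rangle_S\|_2\le\eta$ and $\|\langle\beta\tilde y\rangle_S\|_2\le\eta\langle y^2\rangle_S^{1/2}$. Equation (11) gives $\|\langle\tilde y\rangle_{S^\pm}\|_2\le2\langle y^2\rangle_S^{1/2}$. By Cauchy–Schwarz, $\mathbb E|\langle\tilde y\rangle_{S^\pm}|\le3\eta\langle y^2\rangle_S^{1/2}$. Summing over classes completes the proof. ∎

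## V. An optimal imitation protocol

### A. The learning cycle

We choose a small universal $\epsilon$, then $K$ and $L$ from Lemma 2, and finally a large constant $Q$. Set
$$\tau=Q\max\Big(\frac1{\sqrt N},\frac{\ln N}\nu\Big).\tag{12}$$
Until Sec. V E we assume $\tau\le1/Q$, which forces $N\ge Q^4$, and the constants $C$ do not depend on $\epsilon$ or $Q$. For large $Q$ we have $KN^{-1/2}\le\epsilon\tau$ and $\tau\le1/20$.

The protocol repeats a cycle of nine phases, each lasting $\tau$. Since $\nu\tau\ge Q\ln N$, the rounds of each phase fit inside it. Teaching is off outside rounds. To *listen* means to measure the increment $\Delta Y$ of one's own record over the phase.

1. Hold an election.
2. Listen. Take label $\mathsf A$ if the noisy sign of $\Delta Y$ is $+1$, and $\mathsf B$ otherwise.
3. Perform $n$ amplifying steps. Store the direction $s=-1$ if the label is now $\mathsf A$, and $s=+1$ otherwise.
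4. Listen, and store the reference value $\theta=\Delta Y$.
5. Hold an election.
6. Wait.
7. Perform seeding and $n$ balancing steps.
8. Listen, and store the noisy sign $\beta$ of $s(\Delta Y-\theta)$.
9. Run a round of length $\ln2$ with reward $\beta$. Then perform $n$ amplifying steps.

Phases 2–5 find out on which side of the target the population lies. Phases 6–9 create two slightly different families, balance them, and tip the balance toward the better one.

In Secs. V B and V C we condition on the state at the start of the cycle, on the first winner, and on both elections being complete. We use three policies:

- $z$, the first winner's policy at the start of the cycle;
- $z'$, the second winner's policy at the start of phase 5;
- $z''$, the policy of a uniformly chosen agent at the end of the cycle.

Two observations will be used repeatedly. First, the teaching decisions of a phase do not depend on the mutations during that phase. Given the genealogy of the phase, these mutations are independent Wiener increments on its branches.

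Second, the genealogy of phase 3 or 9 depends on the past only through labels and bits. Its law is invariant under permutations that preserve them. The ancestor $J$ of a uniformly chosen agent, taken at the end of the preceding listening phase, is therefore uniform in its class. Thus Lemma 3 applies conditionally on the policy paths and records. Its sets $S$ are the whole population in phase 2, and the nonempty families in phase 8.

In a listening phase, Eq. (2) gives
$$\Delta Y_i=\tau x_i+\kappa G_i,\qquad \kappa^2=\tau+\tau^3/3,\tag{13}$$
where $x_i$ is the policy at the start of the phase and the $G_i$ are fresh independent standard Gaussians. Put $a=\tau/\kappa$, so that $\sqrt\tau/2\le a\le\sqrt\tau$. Let $H(w)=\mathbb E\operatorname{sign}(w+G_i)$. This function is odd, with $0<H'\le1$ and $|H''|\le1$, and $H(w)\ge w/2$ on $[0,1]$.

### B. Finding the direction

At the end of phase 2, each $x_i-z$ is a centered Gaussian of variance $2\tau$. The second winner is uniformly chosen, so Lemma 3 gives
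$$|\mathbb E(z'-z)|\le C\epsilon\sqrt\tau,\qquad \mathbb E|z'-z|^3\le C\tau^{3/2}.\tag{14}$$

Given the policies at the start of phase 2, the bits are independent with means $\epsilon H(ax_i)$. At that time $\|x_i-z\|_2=\sqrt\tau$. The fraction $u$ entering phase 3 therefore satisfies
$$2u-1=\epsilon H(az)+R,\qquad \|R\|_2\le\epsilon\tau+N^{-1/2}\le2\epsilon\tau.$$

Suppose that $|z|\ge40\sqrt\tau$. Then $|H(az)|\ge H(20\tau)\ge10\tau$. By Chebyshev's inequality, $|R|\le8\epsilon\tau$ with probability at least $15/16$. In that case $u-\frac12$ has the sign of $z$ and modulus at least $\epsilon\tau\ge KN^{-1/2}$.

By Lemma 2(b), the direction $s$ of the second winner equals $-\operatorname{sign}z$ with probability at least $\frac{15}{16}(1-\epsilon)\ge\frac34$. Thus
$$\operatorname{sign}(z)\,\mathbb E\,s\le-\tfrac12\qquad\text{for }|z|\ge40\sqrt\tau.\tag{15}$$

### C. Choosing the better family

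After phase 5, all agents share the winner's $s$ and $\theta$. Writing the measurement of phase 4 in terms of the final policy gives $\theta=\tau z'+\kappa G_0$. Here $G_0$ is a standard Gaussian, independent of phases 1–3, of the winner's identity and of all later noise.

Put $\xi=s(z''-z')$. The value $z'$ cancels from $\Delta Y-\theta$ in phase 8. By reflection and permutation symmetry, the law of $\xi$ depends neither on $s$ nor on the winner's identity. Hence
$$\mathbb E(z''-z')=\mathbb E\,s\;\mathbb E\,\xi,\tag{16}$$
and we may take $s=1$. We will prove
$$\mathbb E\,\xi\ge\tfrac18\sqrt\tau,\qquad \mathbb E|\xi|^3\le C\tau^{3/2}.\tag{17}$$

Condition on the meetings and random numbers of phases 5–7, and write $\mathbb E'$ for the conditional expectation. This fixes the two families and the fraction $u$ entering phase 8. Let $y_i$ and $y_i'$ be the values of $x_i-z'$ at the start and end of phase 8. They are centered and jointly Gaussian, with variances $3\tau$ and $4\tau$. Lemma 3 gives $\mathbb E'|\xi|^3\le C\tau^{3/2}$, which proves the second part of Eq. (17). For the first part we distinguish three cases.

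*No founder.* There is one family, and Lemma 3 gives $|\mathbb E'\xi|\le C\epsilon\sqrt\tau$.

*Failed balancing.* There is a founder, but $|u-\frac12|>KN^{-1/2}$. By Lemma 2(a) this has probability at most $\epsilon$. Its contribution to $\mathbb E\,\xi$ has modulus at most $C\epsilon\sqrt\tau$.

*Balanced families.* Now $|u-\frac12|\le KN^{-1/2}$, so both families have at least $N/4$ members. Write $\ell_i=+1$ for label $\mathsf A$ and $\ell_i=-1$ for label $\mathsf B$, and put
$$\Delta=\langle y\rangle_{\mathsf A}-\langle y\rangle_{\mathsf B}.$$
Apply Lemma 3 to $y'$. Replacing the family means of $y'$ by those of $y$ costs at most $C\sqrt{\tau/N}$ in expectation. Since $\langle y\rangle_{S(J)}=\frac12(\langle y\rangle_{\mathsf A}+\langle y\rangle_{\mathsf B})+\frac12\ell_J\Delta$, we obtain
$$\mathbb E'\xi\ge\tfrac12\mathbb E'[\ell_J\Delta]-C\epsilon\sqrt\tau.\tag{18}$$

It remains to show that $\ell_J$ usually has the sign of $\Delta$. The first round of phase 9 gives agent $i$ a weight proportional to $3+\beta_i$. By Lemma 1, the fraction $u^+$ after this round satisfies
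$$\langle3+\beta\rangle(2u^+-1)=3\langle\ell\rangle+\langle\ell\beta\rangle$$
up to an $L^2$ error $CN^{-1/2}$.

Given $y$ and $G_0$, the bits are independent, with means
$$\epsilon H(ay_i-G_0)=\epsilon H(-G_0)+\epsilon aH'(G_0)\,y_i+O(a^2y_i^2).$$
We also have $|\langle\ell\rangle|\le2KN^{-1/2}$ and
$$\langle\ell y\rangle=\tfrac12\Delta+\tfrac12\langle\ell\rangle\big(\langle y\rangle_{\mathsf A}+\langle y\rangle_{\mathsf B}\big).$$
Combining these facts gives
$$\langle3+\beta\rangle(2u^+-1)=\tfrac12\epsilon aH'(G_0)\,\Delta+R',\tag{19}$$
where
$$\mathbb E'|R'|\le C\big(KN^{-1/2}+\tau^2\big)\le CK\tau/Q.$$

Choose $h_\epsilon>0$ such that $H'(G_0)\ge h_\epsilon$ with probability $1-\epsilon$. On this event, if $|\Delta|\ge\epsilon\sqrt\tau$, the main term of Eq. (19) has modulus at least $\epsilon^2h_\epsilon\tau/4$. For large $Q$, Markov's inequality shows that $|R'|$ exceeds half of this value with probability at most $\epsilon$.

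Outside these two exceptional events, and for $|\Delta|\ge\epsilon\sqrt\tau$, the bounds $2\le\langle3+\beta\rangle\le4$ show that $u^+-\frac12$ has the sign of $\Delta$, with
$$|u^+-\tfrac12|\ge\epsilon^2h_\epsilon\tau/64\ge KN^{-1/2}$$
for large $Q$. Lemma 2(b) now applies. The event that $|\Delta|\ge\epsilon\sqrt\tau$ and $\ell_J\ne\operatorname{sign}\Delta$ therefore has conditional probability at most $3\epsilon$. As $\mathbb E'\Delta^2\le12\tau$, Cauchy–Schwarz and Eq. (18) yield
$$\mathbb E'\xi\ge\tfrac12\mathbb E'|\Delta|-C\sqrt{\epsilon\tau}.$$

There is exactly one founder with probability $(1-1/N)^{N-1}\ge1/e$. Its mutation during phase 6 is then inherited by every $\mathsf A$ agent and by no $\mathsf B$ agent. The centered Gaussian $\Delta$ thus has variance at least $\tau$, and $\mathbb E'|\Delta|\ge\sqrt{2\tau/\pi}$. Summing the three cases gives
$$\mathbb E\,\xi\ge\frac12\Big(\frac1e-\epsilon\Big)\sqrt{\frac{2\tau}\pi}-C\sqrt{\epsilon\tau}.$$
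Since $\sqrt{2/\pi}/(2e)>0.146$, a small enough $\epsilon$ gives Eq. (17).

### D. Long-time error

Equations (14)–(17) show that $\mathbb E|z''-z|^3\le C\tau^{3/2}$. For small $\epsilon$ they also give
$$\operatorname{sign}(z)\,\mathbb E(z''-z)\le-\sqrt\tau/20\qquad\text{for }|z|\ge40\sqrt\tau.$$
We insert these estimates into the Taylor bound
$$|z+d|^3\le|z|^3+3z|z|d+3|z|d^2+|d|^3.\tag{20}$$
Absorbing the term of order $\tau|z|$ by Young's inequality, we find for all $z$
$$\mathbb E|z''|^3\le|z|^3-\tfrac1{10}\sqrt\tau\,z^2+C\tau^{3/2}.\tag{21}$$

We must still account for incomplete elections, which occur infinitely often. Cut the time axis of each agent in cycle $k$ at the meetings it has while teaching is on. Let $M_k$ be the sum, over all agents and pieces, of the oscillation of $\widetilde W_i$ on the piece. No line of descent changes its policy by more than $M_k$ during the cycle.

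The number of pieces is $N$ plus twice a Poisson variable of mean at most $CLN\ln N\le N^2$. Minkowski's inequality, applied conditionally on the meetings, gives
$$\|M_k\|_6\le CN^2\sqrt\tau.\tag{22}$$

If the first election of cycle $k$ is complete, let $z_k$ be its winner's policy at the start of the cycle. Otherwise let $z_k$ be a policy of largest modulus at that time. In either case $|z_{k+1}|\le|z_k|+M_k$.

Let $\Gamma_k$ be the event that both elections of cycle $k$ and the first election of cycle $k+1$ are complete. The pair $(\Gamma_k,M_k)$ is independent of the state at the start of cycle $k$. Write $\mathcal E_k=\mathcal E(9k\tau)$.

On $\Gamma_k$, the pair $(z_k,z_{k+1})$ is the pair $(z,z'')$ above, and $z_k$ belongs to a uniformly chosen agent. Off $\Gamma_k$, we use $z_k^2\le\sum_ix_i^2$ at the start of the cycle, together with Eqs. (7) and (22). Cauchy–Schwarz gives
$$\mathbb E\big[(|z_{k+1}|^3-|z_k|^3)\mathbf 1_{\Gamma_k^c}\big]\le C\,\mathbb E\big[(M_kz_k^2+M_k^3)\mathbf 1_{\Gamma_k^c}\big]\le CN^{-8}\sqrt\tau\,\mathcal E_k+C\tau^{3/2}.$$
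With Eq. (21), and because $N$ is large,
$$\mathbb E|z_{k+1}|^3-\mathbb E|z_k|^3\le-\tfrac1{20}\sqrt\tau\,\mathcal E_k+C\tau^{3/2}.$$
All these moments are finite by Eq. (22). Summing over $k$ shows that the upper limit of the averages of $\mathcal E_k$ is at most $C\tau$.

Finally, $\mathcal E(t)\le C(\mathcal E_k+\tau)$ throughout cycle $k$. To see this, first assume complete elections. A uniformly chosen agent during an election has a uniformly distributed ancestor at its start, which settles phase 1. In phases 2–9, the Gaussian bounds and Lemma 3 show as above that its policy differs from $z$ by at most $C\sqrt\tau$ in $L^3$. Incomplete elections contribute at most $2\mathbb E[(\sum_ix_i^2+M_k^2)\mathbf 1_{\Gamma_k^c}]\le C(\mathcal E_k+\tau)$. We conclude that
$$\mathcal E\le C\tau.\tag{23}$$

### E. Completion of the proof

The constants $\epsilon$ and $Q$ are now fixed and universal. If $\tau\le1/Q$, then $\ln N/\nu\le1$ and $\tau\le Q\Psi$, so Eq. (23) proves part (ii).

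If $\tau>1/Q$, then $\Psi\ge\max(Q^{-2},1/\nu)$. It then suffices to find an imitation protocol with $\mathcal E\le C\max(1,1/\nu)$. Appendix B provides one for every $N\ge2$. This completes the proof of the theorem. ∎

## VI. Discussion and conclusion

### A. Summary of findings

Equation (1) associates with any error an effective learning rate, which is $I/\mathcal E^2$ in our units. The theorem shows that this rate never exceeds $NI$, the total Fisher information rate of the population. Imitation reaches a fixed fraction of $NI$ once $\nu$ is of order $\sqrt N\ln N$, and no general protocol does so at a meeting rate of smaller order. For all $N$ and $\nu$, unrestricted exchange of memories improves on imitation by at most a constant factor.

The limits of large population and fast teaching do not commute. If $N\to\infty$ with $\nu=o(\ln N)$, the choice $\delta=\ln N/(4\nu)$ in Eq. (3) gives $\liminf\mathcal E\ge1$. This is the single-trajectory filtering variance suggested by Refs. [6,7]. If instead $\nu\to\infty$ first, the optimal error is of order $N^{-1/2}$.

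For large fixed $\nu$, the best population is therefore finite. Minimizing the optimal error over $N$ gives a value of order $\ln\nu/\nu$, which is attained up to a constant at $N=\lceil\nu^2\rceil$. No $N$ does better: the term $N^{-1/2}$ is at least $\ln\nu/\nu$ when $N\le\nu$, and the last term of $\Psi$ is at least this large when $N>\nu$.

### B. Limitations and possible generalizations

The results have the following restrictions.

- The policy is scalar, its effect on the motion is linear, and the noise is white with a policy-independent amplitude.
- Agents meet uniformly at random, and cannot read their policy or change it deliberately.
- The construction uses a common clock, random numbers, pauses in teaching, $\alpha_T=\infty$, and knowledge of $N$ and $\nu$.
- The constant in the upper bound is large and has not been optimized.

The lower bounds cover the exponential memory and quadratic reward of Ref. [4] in the well-mixed model. We do not claim that those choices attain them. It remains open whether a protocol without a clock can do so.

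### C. Connection to swarm robotics and evolutionary biology

For swarms, the theorem shows that restricting communication can help. Divide an arbitrarily large population into isolated well-mixed groups of $\lceil\nu^2\rceil$ agents, with no increase in the meeting rate per agent. The error can then be of order $\ln\nu/\nu$. In the large-population limit, complete mixing forces an error of at least $1$.

In biological terms, the protocol performs family selection [12] without a breeder. No agent ever computes a family mean. The difference between two means is stored in the relative sizes of the families, and ordinary teaching events amplify it until one family prevails.

## Appendix A: Proof of Lemma 2

For fixed $L$, Eq. (10) and a union bound show that all $n$ errors satisfy $|\zeta_j|\le N^{-1/4}$, with probability tending to one as $N\to\infty$. We work on this event in both parts.

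*(a)* The number $k$ of founders has mean one, so $k\le3/\epsilon$ with probability at least $1-\epsilon/3$. Suppose that $1\le k\le3/\epsilon$, and let $0<\delta\le1/4$. For large $N$, Eq. (6) shows that:

- the mean time to reach $\lceil\delta N\rceil$ agents of label $\mathsf A$ is at most $\ln N+\ln\delta+C$;
- the mean time to reach $\lceil(1-\delta)N\rceil$ is at least $\ln N-\ln\delta-\ln k-C$.

Both variances are at most $4\sum_jj^{-2}<7$. By Chebyshev's inequality, we can choose $\delta=\delta(\epsilon)$ so that seeding ends with $u\in[\delta,1-\delta]$ with conditional probability at least $1-\epsilon/3$.

On this interval, Eq. (8) contracts the distance to $1/2$ by a factor of at most $\varrho=1-\delta/6$. For large $N$, errors of size $N^{-1/4}$ cannot push $u_j$ out of the interval. Hence
$$|u_n-\tfrac12|\le\varrho^n+\sum_{j<n}\varrho^{\,n-1-j}|\zeta_j|.$$
Choose $L$ so that $\varrho^n\le N^{-1/2}$. The sum has mean at most $CN^{-1/2}/\delta$. Markov's inequality proves (a) for large $K$.

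*(b)* Put $w_j=u_j-\frac12$, and suppose that $w_0\ge KN^{-1/2}$. The negative case is treated in the same way. Let $w^*=(1-\epsilon)/2$ and now put $\varrho=1+\epsilon/18$. For $|w|\le w^*$, the factor in Eq. (9) is at least $\varrho$.

The map $g_+$ is increasing, since it multiplies the odds of $u$ by the increasing factor $3(2+u)/(7+u)$. For large $N$, therefore, $w_j\ge w^*$ implies $w_{j+1}\ge\varrho w^*-N^{-1/4}\ge w^*$.

For large $K$, Markov's inequality gives
$$\sum_{j<n}\varrho^{-j-1}|\zeta_j|\le w_0/2$$
with probability at least $1-\epsilon/4$. On this event, induction gives $w_j\ge\varrho^jw_0/2$ until $w^*$ is reached. If $L$ is such that $\varrho^n\ge\sqrt N$, this happens within $n$ steps. Thus $u_n\ge1-\epsilon/2$ with probability at least $1-\epsilon/2$, which proves (b).

Both arguments remain valid when $K$ and $L$ are increased, so common values can be chosen. ∎

## Appendix B: A protocol based on individual selection

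Put $\omega=\max(1,\nu^{-1/2})$, and let $q\ge1$ be a large constant. A cycle begins with a pause of duration $q^2\omega^2$. Each agent measures the increment $\hat y_i$ of its record over the last unit of time of the pause. A round of length $1$ with reward $-|\hat y_i|$ follows.

Condition on the policies $x_i$ at the start of the cycle. After the pause they are $y_i=x_i+q\omega G_i$, with independent standard Gaussians $G_i$. Each measurement error $\hat y_i-y_i$ is a centered Gaussian of variance $4/3$.

Let $S_i$ consist of $i$ and the agents from which a chain of meetings in the round leads to $i$. At the end of the round, $i$ descends from the member of $S_i$ with the smallest $|\hat y_j|$. Its final policy therefore satisfies
$$|x_i'|\le m_i+d_i,\qquad m_i=\min_{j\in S_i}|y_j|,$$
where $d_i$ is $2\sum_{j\in S_i}|\hat y_j-y_j|$ plus the modulus of the mutation inherited during the round.

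As in Sec. III C, $|S_i|$ is stochastically smaller than a geometric variable of mean $e$. Hence $\|d_i\|_3\le C\omega$. Using $m_i\le|y_i|$ and Hölder's inequality, we get
$$\mathbb E|x_i'|^3\le\mathbb E\,m_i^3+C\omega x_i^2+Cq^2\omega^3.\tag{B1}$$

For every real $w$,
$$\mathbb E\big||y_i|^3-w\big|\ge\tfrac3{100}\,q\omega x_i^2.\tag{B2}$$
To see this, take $x_i\ge0$ by symmetry. The events $0\le G_i\le1$ and $G_i\ge2$ each have probability at least $1/50$. The values of $|y_i|^3$ on them are separated by at least $3q\omega x_i^2$. On one of the two events, the distance to $w$ is at least half of this gap.

With probability at least $1/3$, agent $i$ has a meeting during the round. Its last partner $j$ is then uniform among the other agents and independent of $y$, and
$$m_i^3\le\tfrac12\big(|y_i|^3+|y_j|^3\big)-\tfrac12\big||y_i|^3-|y_j|^3\big|.$$
Averaging over $i$ and using Eq. (B2) gives
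$$\mathbb E\langle m^3\rangle\le\mathbb E\langle|y|^3\rangle-\frac{q\omega}{200}\langle x^2\rangle.$$

Equation (20) and Young's inequality give $\mathbb E|y_i|^3\le|x_i|^3+\omega x_i^2+Cq^4\omega^3$. With Eq. (B1),
$$\mathbb E\langle|x'|^3\rangle\le\langle|x|^3\rangle-\Big(\frac q{200}-C\Big)\omega\langle x^2\rangle+Cq^4\omega^3.$$
Fix $q$ so that the bracket is at least one, and sum over cycles. The long-run average error at the starts of cycles is at most $C\omega^2$. Within a cycle, the estimate $|x_i'|\le|y_i|+d_i$ also holds for partial rounds, so the error is at most $C$ times its initial value plus $C\omega^2$. Thus $\mathcal E\le C\max(1,1/\nu)$. ∎
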